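# MARKOV DECISION PROCESSES WITH THE MOMENT OPTIMALITY CRITERION: HOW MANY MOMENTS, AND AT WHAT COST

Claude

*Autonomous unpublished manuscript*

Moment optimality ranks policies by an infinite sequence of moments of the discounted return. For a finite Markov decision process with $s$ states and a constant discount factor, it is shown that fewer than $2^{s^2}$ moments decide optimality, whatever the actions, returns, transition probabilities and discount factor. For rational data, finding all stationary moment optimal policies is polynomial time equivalent to finding the sign, just to the right of $1$, of a determinant with sparse polynomial entries. It can therefore be done with polynomially many exact arithmetic operations. A bound of $2^{s^{o(1)}}$ moments would imply the constant-free form of Valiant's conjecture on the permanent and the determinant. A larger explicit bound holds when the discount factor depends on the state and action. It yields an explicit number of moments which distinguishes any two self-similar measures on the line generated by a given number of maps.

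**1. Introduction.** Jaquette [10] showed that a finite discounted Markov decision process has a stationary moment optimal policy. His algorithm treats the moments one at a time, and after some number $n^*$ of them nothing more changes. His argument gives no bound on $n^*$. His stopping rule asks whether the surviving policies have the same return distribution, which, as he points out, is again a question about infinitely many moments. This paper deals with the size of $n^*$ and with the cost of finding the optimal policies.

Section 2 sets out the model and reviews earlier work. In Sections 3 to 5 the discount factor is constant. Section 3 shows that the first moment in which two actions differ, and the sign of the difference, can be read from one $s\times s$ matrix of finite horizon transforms. This gives $n^*<2^{s^2}$ for arbitrary real data. For rational data it also gives an explicit range of risk aversions for which a stationary policy maximizes expected exponential utility.

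Section 4 gives an algorithm for rational data which does not pass through the moments in turn, and identifies the complexity of the problem up to polynomial time reductions. The algorithm is polynomial in arithmetic operations; we do not show that it is polynomial in bit operations. Section 5 shows that $n^*$ can be of order $s^2$. We do not close the gap between the two bounds, but we show that an upper bound of $2^{s^{o(1)}}$ would settle a central question of algebraic complexity. Section 6 treats $k$ distinct discount factors, with a bound which for fixed $k$ is still exponential in a power of $s$.

**2. Preliminaries.** The states are $1,\dots,s$, and $A_i$ is the finite set of actions available in state $i$. Action $a$ in state $i$ earns the real return $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. We write $p_i(a)$ for the row of these probabilities. All later returns are multiplied by $\beta(i,a)\in(0,1)$. In the *standard model*, which is that of [10], $\beta(i,a)$ is a constant $\beta$.

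A policy $\pi$ may be randomized and may depend on the past. An action vector $f\in\prod_iA_i$ is identified with the stationary policy which always uses it. Let $X_t$ and $a_t$ be the state and action at time $t$, and put

$$B_t=\prod_{u<t}\beta(X_u,a_u),\qquad R_t=\sum_{u<t}B_u\,r(X_u,a_u),\qquad R=\lim_{t\to\infty} R_t .$$

The return $R$ is bounded, so $V_{\pi,i}(\lambda)=E_i^\pi[e^{-\lambda R}]$ is entire. The column of these functions is $V_\pi$.

Let $\mathcal O$ be the ring of real formal power series in $\lambda$. We write $[\lambda^n]h$ for a coefficient of $h\in\mathcal O$. The *order*, $\operatorname{ord}h$, is the index of the first nonzero coefficient, and the *sign* of $h$ is the sign of that coefficient. The zero series has order $\infty$ and sign $0$. Signs order $\mathcal O$ totally. For convergent series this is the ordering of their values at small $\lambda>0$.

A policy is *$(m)$ moment optimal* if, from every starting state, it lexicographically maximizes

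$$\bigl(E[R],\,-E[R^2],\,\dots,\,(-1)^{m+1}E[R^m]\bigr).$$

It is *moment optimal* if this holds for all $m$, that is, if it minimizes every $V_{\pi,i}$ in the ordering of $\mathcal O$. Since one policy is optimal from all states at once (Lemma 2.2), these definitions agree with those of [10]. We let $n^*$ be the least $m\ge0$ for which every $(m)$ moment optimal policy is moment optimal.

Given an action vector $f$, define

$$(2.1)\qquad \delta_{ia}(\lambda)=e^{-\lambda r(i,a)}\,p_i(a)V_f(\beta(i,a)\lambda)-V_{f,i}(\lambda).$$

Then $\delta_{ia}(0)=0$, and $\delta_{i,f(i)}=0$. The next two lemmas restate the policy improvement argument of [10] in the form we need.

LEMMA 2.1. *Suppose that $\pi$, started in $i$, almost surely uses only pairs $(j,a)$ with $\operatorname{ord}\delta_{ja}\ge n$, where $n\geq1$. Then*

$$(2.2)\qquad V_{\pi,i}-V_{f,i}=\lambda^nE_i^\pi\Bigl[\sum_{t\ge0}B_t^n\,[\lambda^n]\delta_{X_ta_t}\Bigr]+O(\lambda^{n+1}).$$

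PROOF. Put $Y_t=e^{-\lambda R_t}V_{f,X_t}(B_t\lambda)$. Given the history through $a_t$, the mean of $Y_{t+1}-Y_t$ is $e^{-\lambda R_t}\delta_{X_ta_t}(B_t\lambda)$. Also $Y_t\to e^{-\lambda R}$, uniformly over paths and over bounded sets of complex $\lambda$. Sum over $t$ and compare Taylor coefficients. ∎

LEMMA 2.2. *There is an action vector $f$ for which no $\delta_{ia}$ has negative sign. For this $f$, a policy is $(m)$ moment optimal if and only if, from every starting state, it almost surely uses only pairs with $\operatorname{ord}\delta_{ia}>m$. Consequently $n^*$ is the largest finite order among these $\delta_{ia}$, or zero if they all vanish.*

PROOF. If $\delta_{ia}$ has negative sign, replace $f(i)$ by $a$. By (2.2) this strictly decreases $\sum_jV_{f,j}$ in the ordering of $\mathcal O$, so it can happen only finitely often. For the final $f$, apply (2.2) with $n$ the least order among the pairs which $\pi$ uses with positive probability from $i$. It shows that $V_{\pi,i}-V_{f,i}$ has order $n$ and positive sign, or vanishes if $n=\infty$. The assertions follow. ∎

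Thus the stationary moment optimal policies form a product $\prod_iA_i^*$ of nonempty sets.

Jaquette [10] remarks that $n^*\le s$ in certain cases but not in general. The moments are rational functions of the data, so Hilbert's basis theorem shows that some bound in terms of $s$ exists, but it supplies no value. We know of no published explicit bound.

Jaquette [11] went on to show that for exponential utility some optimal policy is stationary after finitely many periods. Bäuerle, Pitera and Stettner [3] repair a step in his argument and study the range of risk aversions in which a stationary policy is optimal. These existence results rest on the isolation of the zeros of an analytic function, and Corollary 1 below makes them quantitative.

For undiscounted reward automata, whose transforms are rational functions of exponentials, Kiefer et al. [12] reduce equality in distribution to polynomial identity testing. With discounting the transforms are infinite matrix products. The recovery of a self-similar measure from its moments, to which Section 6 applies, goes back to Barnsley and Demko [2].

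**3. Fewer than $2^{s^2}$ moments suffice.** The object of this section is the following bound.

THEOREM 1. *In the standard model with $s$ states, $n^*<2^{s^2}$.*

Fix an action vector $f$, with transition matrix $P$ and returns $r_i$. Write $V=V_f$, $q=1/\beta$ and $T(\lambda)=\operatorname{diag}(e^{-\lambda r_i})P$. Then

$$V(\lambda)=T(\lambda)V(\beta\lambda),\qquad V(0)=\mathbf 1 .$$

Let $c$ be any row in $\mathcal O^s$. We seek the order and sign of $h=cV$. Define rows

$$(3.1)\qquad c_0=c,\qquad c_{j+1}(\lambda)=c_j(q\lambda)T(q\lambda).$$

By induction,

$$(3.2)\qquad c_j(\lambda)=c(q^j\lambda)T(q^j\lambda)\cdots T(q\lambda),\qquad c_j(\lambda)V(\lambda)=h(q^j\lambda).$$

Let $C$ be the matrix with rows $c_0,\dots,c_{s-1}$.

LEMMA 3.1. *Every $c_j$ is a linear combination of the rows of $C$ with coefficients in $\mathcal O$.*

PROOF. Let $\Lambda$ be the $\mathcal O$-module generated by all the $c_j$. It lies in $\mathcal O^s$ and $\mathcal O$ is a principal ideal domain, so $\Lambda$ is free of rank at most $s$. The map $g(\lambda)\mapsto g(q\lambda)T(q\lambda)$ carries $\Lambda$ into $\Lambda$ and $\lambda\Lambda$ into $\lambda\Lambda$. It therefore induces a linear map of the real vector space $\Lambda/\lambda\Lambda$, whose dimension is at most $s$. The iterates of $c$ span this space, so the first $s$ of them do. By Nakayama's lemma they generate $\Lambda$. ∎

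For a nonzero column $x=(x_0,\dots,x_{s-1})$ over $\mathcal O$, let $\operatorname{lead}x$ be the lexicographically least pair $(n,j)$ with $[\lambda^n]x_j\ne0$. We call this coefficient the *leading coefficient* of $x$, and put $\operatorname{lead}0=\infty$. Consider the set

$$\mathcal X=\{Cu:\ u\in\mathcal O^s,\ u(0)=\mathbf 1\}.$$

Its definition does not involve $V$.

LEMMA 3.2. *The series $h$ is zero if and only if $0\in\mathcal X$. If $h$ has finite order $n$, then $\operatorname{lead}$ attains a maximum on $\mathcal X$, of the form $(n,d)$. The leading coefficient of any maximizer has the sign of $h$.*

PROOF. Let $w\in\lambda\mathcal O^s$. By (3.2),

$$(c_jw)(\beta^j\lambda)=c(\lambda)T(\lambda)\cdots T(\beta^{j-1}\lambda)\,w(\beta^j\lambda).$$

The entries of the product of the $T$'s are $E_i[e^{-\lambda R_j};X_j=l]$, and each of their Taylor coefficients is bounded in $j$. Since $w(0)=0$, for every $m$ we have

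$$(3.3)\qquad \beta^{jm}[\lambda^m](c_jw)\to0\qquad(j\to\infty).$$

Any $u$ with $u(0)=\mathbf 1$ has the form $V+w$. Hence $\beta^{jm}[\lambda^m](c_ju)\to[\lambda^m]h$ for every $m$.

If $Cu=O(\lambda^m)$, Lemma 3.1 gives $c_ju=O(\lambda^m)$ for all $j$, and so $h=O(\lambda^m)$. On the other hand, $CV\in\mathcal X$ has entries $h(q^j\lambda)$. This proves the first assertion, and shows that $\operatorname{ord}h$ is the greatest order attained in $\mathcal X$.

Now let $n=\operatorname{ord}h$ be finite, and put $\eta=[\lambda^n]h$. To each $v\in\mathcal O^s$ with $Cv=O(\lambda^n)$ attach the real sequence $([\lambda^n]c_jv)_{j\ge0}$. These sequences form a vector space. By Lemma 3.1 such a sequence vanishes if its first $s$ terms do, so the space has dimension at most $s$.

The sequence attached to $V$ is $\eta y$, where $y_j=q^{nj}$. Let $Z$ be the subspace of sequences attached to columns $w\in\lambda\mathcal O^s$, and let $d=\dim Z$. By (3.3) its members are $o(q^{nj})$. Thus $y\notin Z$ and $d\le s-1$.

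The space $Z$ is invariant under the shift. Indeed, if $w'(\lambda)=T(\lambda)w(\beta\lambda)$, then $(c_jw')(\lambda)=(c_{j+1}w)(\beta\lambda)$. Let $\chi(t)=\sum_{j\le d}\chi_jt^j$, with $\chi_d=1$, be the characteristic polynomial of the shift on $Z$. By comparing dimensions, $Z$ consists of all solutions of the linear recurrence with polynomial $\chi$. In particular, the first $d$ terms of a member of $Z$ can be prescribed freely. Moreover every complex root of $\chi$ has modulus less than $q^n$, so $\chi(q^n)>0$.

The members of $\mathcal X$ of order $n$ give exactly the sequences $\xi\in\eta y+Z$. Each of these satisfies

$$\sum_{j\le d}\chi_j\xi_j=\eta\,\chi(q^n)\ne0 .$$

Hence $\xi_0,\dots,\xi_d$ cannot all vanish. We can arrange that $\xi_0=\dots=\xi_{d-1}=0$, and then $\xi_d=\eta\chi(q^n)$ has the sign of $\eta$. ∎

LEMMA 3.3. *Suppose that a real polynomial matrix in $y_1,\dots,y_N$ is affine in each variable, and that the coefficient matrix of each variable has rank at most one. Substitute $y_i=e^{b_i\lambda}$, with $b_i$ real. Then every minor is zero or has order less than $2^N$.*

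PROOF. By the rank condition a minor is affine in each variable, so it has at most $2^N$ monomials. After substitution it is a combination of at most $2^N$ distinct exponentials. If its first $2^N$ Taylor coefficients vanish, the Vandermonde determinant shows that it is zero. ∎

PROOF OF THEOREM 1. By Lemma 2.2 it is enough to bound the order of a nonzero $\delta_{ia}$. We have $e^{q\lambda r_i}\delta_{ia}(q\lambda)=c(\lambda)V(\lambda)$, where

$$c(\lambda)=e^{q\lambda(r_i-r(i,a))}p_i(a)-p_i(f(i)).$$

In (3.2), treat the exponentials $e^{-q^t\lambda r_l}$ $(1\le t<s,\ 1\le l\le s)$ as separate variables. The coefficient in $C$ of any one of them has rank at most one, because all its rows are multiples of row $l$ of $PT(q^{t-1}\lambda)\cdots T(q\lambda)$. Treat also the exponential in $c(q^j\lambda)$ as a separate variable; it occurs in row $j$ alone. There are $s^2$ variables in all. By Lemma 3.3, a nonzero minor of $C$ of the largest possible size has order $e<2^{s^2}$.

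Let $n=\operatorname{ord}cV=\operatorname{ord}\delta_{ia}$, so that $CV=O(\lambda^n)$. Over the fraction field of $\mathcal O$, the columns used in this minor span the column space of $C$. Cramer's rule therefore gives a column $w=O(\lambda^{n-e})$ with $Cw=CV$. If $n>e$, then $0=C(V-w)\in\mathcal X$, contrary to Lemma 3.2. Hence $n\le e$. ∎

Jaquette's algorithm may thus be stopped at a point known in advance. The theorem also makes his results on exponential utility effective.

COROLLARY 1. *In the standard model, suppose that $|r(i,a)|\le1$ and that the returns, the transition probabilities and $\beta$ are rational with common denominator $H\ge2$. Put*

$$\lambda_0=H^{-9s\,4^{s^2}}.$$

*Every stationary moment optimal policy $f$ maximizes $E[-e^{-\lambda R}]$ for $0<\lambda\le\lambda_0$. For any $\lambda>0$, some maximizing policy uses $f$ at all times $t$ with $\beta^t\lambda\le\lambda_0$.*

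PROOF. The columns $m_n$ of $n$th moments under $f$ satisfy

$$(I-\beta^nP)m_n=\sum_{j<n}\binom nj\beta^j\operatorname{diag}(r_i^{\,n-j})Pm_j .$$

After multiplication by $H^{n+1}$ all coefficients are integers. The determinant $D_n$ of the matrix on the left then satisfies $0<|D_n|\le H^{s(n+2)}$. By induction $D_1\cdots D_nm_n$ is integral, and $|D_1\cdots D_n|\le H^{3sn^2}$.

Let $\delta_{ia}$ have finite order $n$. Its sign is positive by Lemma 2.2, so

$$n!\,[\lambda^n]\delta_{ia}\ge H^{-n-1-3sn^2}.$$

Since $|R|\le H$, the later terms of $\delta_{ia}$ total at most $4(H\lambda)^{n+1}/n!$ in absolute value when $0\le H\lambda\le\frac12$. Thus $\delta_{ia}(\lambda)\ge0$ for $0\le\lambda\le H^{-9sn^2}$, and by Theorem 1 for $0\le\lambda\le\lambda_0$. The summation in the proof of Lemma 2.1 gives $V_\pi(\lambda)\ge V_f(\lambda)$ there.

For the last assertion, the problem remaining at time $t$ is the original one with risk aversion $\beta^t\lambda$. The finitely many earlier decisions are settled by backward induction. ∎

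**4. The optimal policies can be constructed without computing the moments.** In this section the model is standard and its data are rational numbers written in binary. We compare two problems.

* MOMENT: given the process, list the sets $A_i^*$.
* SIGN: given a square matrix $Q(z)$ of Laurent polynomials, find the sign $(+,0$ or $-)$ of $\det Q(z)$ for $z>1$ close to $1$. Each entry is a list of terms $wz^a$, with the rational $w$ and the integer $a$ in binary.

THEOREM 2. *Each of* MOMENT *and* SIGN *can be solved in polynomial time with an oracle for the other. In particular,* MOMENT *can be solved with a number of exact arithmetic operations and comparisons which is polynomial in the length of the input. It can also be solved in polynomial space.*

It is convenient to replace determinants by graphs. A *path sum* is given by an acyclic directed multigraph with a source, a sink, and edges labelled by monomials $wz^a$. Its value is the sum, over paths from source to sink, of the products of the labels.

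If $W$ is the matrix of labels, then $\det(I-W)=1$, so this value is a cofactor of $I-W$. Conversely, a determinant is the path sum of a graph, constructible in polynomial time, whose labels are $\pm1$ and the matrix entries up to sign (Mahajan and Vinay [14]). Graphs can be joined in series or in parallel, and can be substituted for edges. Hence sums, products and determinants of path sums are path sums of polynomial size, and SIGN is the same problem for path sums as for determinants.

LEMMA 4.1. *Let $f$ be an action vector, and let the entries of the row $c$ be given as sums of terms $we^{b\lambda}$ with $w,b$ rational. The sign of $cV_f$ can be found in polynomial time with an oracle for* SIGN.

PROOF. Let $D$ be a common denominator of the exponents in (3.2) for $j<s$, and put $z=e^{\lambda/D}$. The entries of $C$ are path sums in $z$ of polynomial size. The sign of a path sum as a member of $\mathcal O$ is its sign just to the right of $z=1$. The oracle also compares orders, since $\operatorname{ord}F<\operatorname{ord}G$ if and only if $(z-1)F^2-G^2$ has positive sign.

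We have $\mathcal X=C\mathbf 1+\mathcal L$, where $\mathcal L$ is the $\mathcal O$-module generated by the columns of $(z-1)C$. Call these columns *active*, put $x=C\mathbf 1$, and repeat the following steps.

(a) If $x=0$, report the sign $0$ and stop.

(b) If $\operatorname{lead}x<\operatorname{lead}v$ for every active $v$, report the sign of the leading coefficient of $x$ and stop.

(c) Otherwise choose an active $v$ of least lead, say $(n,j)$, and retire it. Subtract multiples of $v$ from $x$ and from the remaining active columns so that their entries in row $j$ vanish. Call $j$ a pivot row.

The multipliers in (c) lie in $\mathcal O$, because no column involved has a smaller lead than $v$. Thus $x$ stays in $\mathcal X$, and the active and retired columns still generate $\mathcal L$. Step (c) occurs at most $s$ times. The answer in (a) is correct by Lemma 3.2.

Suppose that we stop at (b). The retired columns have their leads in distinct pivot rows, so a nonzero combination of them has its lead in a pivot row. The column $x$ vanishes in these rows. Any combination of active columns has a larger lead than $x$. It follows that no member of $\mathcal L$ has the same lead as $x$. Therefore $x$ maximizes the lead on $\mathcal X$, and the answer is correct by Lemma 3.2.

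Finally, after any number of pivots, each remaining entry is a Schur complement. It is the quotient of two minors of the original matrix $[(z-1)C\mid C\mathbf 1]$, with the pivot minor as common denominator. We need only record the pivot positions and put the required questions about these minors to the oracle. ∎

LEMMA 4.2. *Let sets $S_i$ with $A_i^*\subseteq S_i\subseteq A_i$ be given. In polynomial time with an oracle for* SIGN, *one can either establish that $S_i=A_i^*$ for all $i$, or find a pair $(i,a)$ with $a\in S_i\setminus A_i^*$.*

PROOF. Choose $f\in\prod S_i$, and consider (2.1) for $a\in S_i$. Any rational linear combination of the series $\delta_{ia}(\lambda)$ and $\delta_{ia}(\beta\lambda)$ takes the form treated in Lemma 4.1 when $\lambda$ is replaced by $q^2\lambda$. We can therefore find its sign.

If all these $\delta_{ia}$ vanish, Lemma 2.1 gives $V_g=V_f$ for all $g\in\prod S_i$. One such $g$ is moment optimal, so all are, and $S_i=A_i^*$.

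Otherwise find the greatest of the series $\pm\delta_{ia}$, and call it $\delta$. Let $n=\operatorname{ord}\delta$; we do not compute $n$. Put

$$d_{ia}=\lim_{\lambda\to0}\frac{\delta_{ia}(\lambda)}{\delta(\lambda)},\qquad \gamma=\lim_{\lambda\to0}\frac{\delta(\beta\lambda)}{\delta(\lambda)}=\beta^n .$$

Then $\max|d_{ia}|=1$, $d_{i,f(i)}=0$ and $\gamma\le\beta$.

Consider the ordinary expected cost problem with action sets $S_i$, costs $d_{ia}$ and discount factor $\gamma$. Let $v_g$ be the cost of $g$ and $v$ the minimal cost. Define the reduced costs

$$\rho_{ia}=d_{ia}+\gamma p_i(a)v-v_i\ge0,\qquad \rho=\max\rho_{ia}.$$

By (2.2), $V_g-V_f=\delta\,v_g+O(\lambda^{n+1})$. A moment optimal $g$ must then have $v_g=v$. Thus $\rho_{ia}=0$ for $a\in A_i^*$.

Some reduced cost is not small. Since $v_f=0$, the vector $-v=v_f-v$ is the expected discounted sum of reduced costs under $f$. Hence $0\le-v_i\le\rho/(1-\gamma)$. The definition of $\rho_{ia}$ then gives $|d_{ia}|\le\rho/(1-\gamma)$, so

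$$(4.1)\qquad \rho\ge1-\gamma\ge1-\beta .$$

Put $\varepsilon=(1-\beta)^3/20$. Bisection on the signs of $\delta_{ia}(\lambda)-x\delta(\lambda)$ and $\delta(\beta\lambda)-x\delta(\lambda)$ gives rational numbers in $[-1,1]$ and $[0,\beta]$ within $\varepsilon$ of $d_{ia}$ and $\gamma$. Solve the resulting approximate problem by linear programming.

By the contraction property, its minimal cost is within $2\varepsilon/(1-\beta)^2$ of $v$. Its reduced costs are therefore within $6\varepsilon/(1-\beta)^2=0.3(1-\beta)$ of the $\rho_{ia}$. By (4.1), the pair with the largest approximate reduced cost has $\rho_{ia}>0$, and so $a\notin A_i^*$. ∎

For the converse reduction we use *layered* path sums. Here the vertices lie in layers $1,\dots,L$, the first and last consisting of the source and the sink. Edges join consecutive layers and carry constant weights, and each vertex $v$ carries a factor $z^{a(v)}$. Any path sum can be put in this form, with a polynomial increase in size, by subdividing edges.

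LEMMA 4.3. *Let $F(z)$ be a layered path sum with $m$ vertices and real weights, and let $0<\beta<1$. There is a standard process with discount factor $\beta$ and $2m+2$ states, whose only decision is an initial choice between two actions, such that their transforms differ by*

$$\kappa\,(e^\lambda-1)F(e^\lambda)\qquad\text{for some }\kappa>0 .$$

*For rational data it can be constructed in polynomial time.*

PROOF. Scale the weights by a common positive factor so that their absolute values sum to at most one on the edges leaving each vertex. The states are the pairs $(v,\pm)$, an initial state and an absorbing state. The last two earn nothing. The two actions lead to $(\text{source},+)$ and $(\text{source},-)$.

From $(v,\epsilon)$, an edge to $v'$ of weight $w$ leads to $(v',\epsilon\operatorname{sgn}w)$ with probability $|w|$. The remaining probability goes to the absorbing state. If $v$ lies in layer $t$, the return in $(v,\epsilon)$ is $-a(v)\beta^{-t}$. In $(\text{sink},+)$ we add $-\beta^{-L}$ to this return.

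Paths which do not reach the sink contribute equally under the two actions. With $z=e^\lambda$, a complete path of scaled value $wz^a$ contributes $wz^a(z-1)$ to the difference. ∎

PROOF OF THEOREM 2. Starting from $S_i=A_i$, at most $\sum|A_i|$ applications of Lemma 4.2 solve MOMENT. In the process of Lemma 4.3, the set of moment optimal initial actions reveals the sign of $F$. This proves the equivalence.

Now consider a path sum. After multiplication by a positive integer and a power of $z$, it is an integer polynomial $F$. For some $p$ polynomial in the input length, both its degree and the sum of the absolute values of its coefficients are at most $2^p$. The coefficients of $F(1+x)$ are then integers whose absolute values sum to less than $2^{2^{p+1}}$.

The required sign is therefore the sign of the path sum at $z=1+2^{-2^{p+1}}$. Repeated squaring computes this value in polynomially many arithmetic operations. The sign of a rational number given by such a straight-line program can be found in the counting hierarchy, and hence in polynomial space (Allender et al. [1]). ∎

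The substitution $x_j=z^{(n+1)^j}$ reduces to SIGN the question whether an $n\times n$ determinant of affine forms in $x_1,x_2,\dots$ vanishes identically. A deterministic algorithm for MOMENT with polynomially many bit operations would thus solve symbolic determinant identity testing in deterministic polynomial time.

**5. A much smaller bound would separate the permanent from the determinant.** Let $n^*(s)$ be the largest value of $n^*$ over standard processes with $s$ states. It is nondecreasing, since isolated states may be added.

The constant-free form of Valiant's conjecture [16] asserts that the $n\times n$ permanent cannot be written, for all $n$, as a determinant of order $n^{O(1)}$ whose entries are variables or $0,\pm1$. To our knowledge it is open.

THEOREM 3. (a) *For every $m\ge1$, $n^*(4m+6)\ge m^2$.*

(b) *If the constant-free form of Valiant's conjecture is false, then $n^*(s)\ge2^{s^\varepsilon}$ for some $\varepsilon>0$ and all large $s$. Hence a bound $n^*(s)\le2^{s^{o(1)}}$ would prove the conjecture.*

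PROOF. If $F\neq0$ has a zero of multiplicity $N$ at $z=1$, the process of Lemma 4.3 has $n^*=N+1$. For (a), write

$$(z-1)^{m^2-1}=\sum_{0\le u,v<m}w_{uv}\,z^uz^{mv}.$$

This is a layered path sum with $2m+2$ vertices.

For (b), suppose that such determinants exist. Permanents of zero-one matrices then have Boolean circuits of polynomial size. Since computing them is #P-complete, every language in the counting hierarchy has such circuits as well (see [6]). We use two further known facts.

* The $b$th binary digit of $\binom Na$, with $N,a,b$ given in binary, can be computed in the counting hierarchy. This follows from the closure of that hierarchy under iterated products and integer division ([6], which rests on [8]).
* A family of multilinear polynomials in polynomially many variables, with zero-one coefficients computed by Boolean circuits of polynomial size, is obtained from permanents of polynomial order by substituting variables and rational constants. This is Valiant's criterion together with his completeness theorem ([5], Chapter 2).

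Take $N=2^n-1$. Let $a_j,b_j$ denote binary digits, and let $e(a,b)$ be the $b$th binary digit of $\binom Na$. The two facts and our assumption show that

$$\sum_{0\le a,b<2^n}e(a,b)\prod_{j<n}x_j^{a_j}y_j^{b_j}$$

is a determinant of order $n^{O(1)}$ with variables and rational constants as entries. The substitution $x_j=(-z)^{2^j}$, $y_j=2^{2^j}$ turns it into $(1-z)^N$. Thus $(1-z)^N$ is a layered path sum with $n^{O(1)}$ vertices. Lemma 4.3 gives a process with $n^{O(1)}$ states and $n^*=2^n$. ∎

**6. An explicit bound holds for variable discount factors.** With several discount factors, the transform after $t$ periods is evaluated at a number of different scales which grows with $t$. The rows of Section 3 then no longer lie in a module of fixed rank. We replace the dimension count of Lemma 3.1 by a count of Hilbert functions.

THEOREM 4. *Put $\kappa(k)=1+k2^{k-1}$.*

(a) *Consider a Markov chain on $s\ge2$ states with real returns and state dependent discount factors. Suppose that these factors take $k$ distinct values, all nonzero and of absolute value less than one. If two initial distributions give the same moments of $R$ of all orders less than $2^{s^{\kappa(k)}}$, they give the same distribution of $R$.*

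(b) *For a decision process of Section 2 with $s$ states and at most $k$ distinct values of $\beta(i,a)$, $n^*<2^{(s+1)^{\kappa(k)}}$.*

We use the following classical facts ([4], Sections 4.2 and 4.3). Let $G(d)$ be the dimension in degree $d$ of the quotient of a polynomial ring by a homogeneous ideal.

First, by Macaulay's theorem, $G(d+1)\le G(d)^{\langle d\rangle}$ for $d\ge1$. Here $n\mapsto n^{\langle d\rangle}$ is Macaulay's growth function, which is strictly increasing.

Second, for large $d$, $G(d)$ equals a polynomial of the form

$$(6.1)\qquad \Phi(d)=\sum_{t=0}^{m-1}\binom{d-t+a_t}{a_t},\qquad a_0\ge\dots\ge a_{m-1}\ge0,$$

where $m=0$ is allowed. For $d\ge\max(m,1)$ this is the $d$th Macaulay expansion of $\Phi(d)$, so that $\Phi(d+1)=\Phi(d)^{\langle d\rangle}$.

LEMMA 6.1. *Let $G_0,\dots,G_s$ be such functions, belonging to ideals $J_0,\dots,J_s$ in possibly different polynomial rings. Suppose that $s\ge2$ and*

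$$(6.2)\qquad \sum_iG_i(d)=s\binom{d+k-1}{k-1}\qquad(d\ge0).$$

*Then every $J_i$ is generated in degrees at most $\Delta=s^{2^{k-1}}$.*

PROOF. The corresponding polynomials $\Phi_i$ also satisfy (6.2), so all the $a_t$ are less than $k$. Let $m_{il}$ be the number of terms of $\Phi_i$ with $a_t\ge l-1$, and put $M_l=\sum_im_{il}$.

Apart from a polynomial, a term of (6.1) with $a_t=l-1$ has generating function $x^t(1-x)^{-l}$. With $y=1-x$, it follows that

$$\sum_i\sum_{l=1}^ky^{-l}\sum_{m_{i,l+1}\le t<m_{il}}(1-y)^t-sy^{-k}$$

is a polynomial in $y$. The coefficient of $y^{-k}$ gives $M_k=s$. For $j<k$, take the coefficient of $y^{-j}$ and use $\sum_{t<m}\binom tp=\binom m{p+1}$. This gives

$$M_j\le M_{j+1}+\sum_{p\text{ odd},\ p\le k-j}\binom{M_{j+p}}{p+1}.$$

We claim that $M_j\le s^{2^{k-j}}$. For $j<k$ write $X=s^{2^{k-j}}\ge4$, and assume the claim for larger indices. Then $M_{j+1}$ and the term $p=1$ together are at most $(X+\sqrt X)/2\le3X/4$. Each other term is at most $X/(p+1)!$, and their sum is less than $X/4$. The claim follows by downward induction. In particular, every $\Phi_i$ has at most $\Delta$ terms.

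Let $d\ge\Delta$. If $G_i(d)<\Phi_i(d)$, Macaulay's theorem would preserve the strict inequality in all higher degrees, which is impossible. Thus $G_i(d)\ge\Phi_i(d)$ for all $i$, and (6.2) forces equality. Hence $G_i(d+1)=G_i(d)^{\langle d\rangle}$.

Now apply Macaulay's theorem to the ideal generated by the elements of $J_i$ of degree at most $d$. Its quotient has dimension at most $G_i(d+1)$ in degree $d+1$, so it agrees with $J_i$ in that degree. ∎

PROOF OF THEOREM 4. Let $\beta_1,\dots,\beta_k$ be the discount factors. Let $T_l(\lambda)$ agree with $\operatorname{diag}(e^{-\lambda r_i})P$ in the rows of the states with factor $\beta_l$, and be zero in the other rows. Then

$$V(\lambda)=\sum_lT_l(\lambda)V(\beta_l\lambda).$$

Let $c$ be the difference of the two initial distributions, and suppose that $h=cV$ has finite order $n$. For (a) we must show that $n<2^{s^{\kappa(k)}}$.

Let $\mathcal E_d$ be the free $\mathcal O$-module of homogeneous polynomials $g=\sum_{|\alpha|=d}g_\alpha(\lambda)x^\alpha$ in $x_1,\dots,x_k$, with rows $g_\alpha\in\mathcal O^s$ as coefficients. Writing $\beta^\alpha=\prod_l\beta_l^{\alpha_l}$, define

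$$\varphi(g)=\sum_\alpha g_\alpha(\lambda)V(\beta^\alpha\lambda),$$

$$\sigma_lg=x_l\sum_\alpha g_\alpha(\beta_l\lambda)x^\alpha,\qquad \theta g=\sum_{\alpha,l}g_\alpha(\lambda)T_l(\beta^\alpha\lambda)\,x^\alpha x_l .$$

The maps $\sigma_1,\dots,\sigma_k,\theta$ commute and raise the degree by one. They satisfy

$$(6.3)\qquad \varphi(\sigma_lg)(\lambda)=\varphi(g)(\beta_l\lambda),\qquad \varphi(\theta g)=\varphi(g).$$

Modulo $\lambda$, the sum of the $\mathcal E_d$ is $\mathbb R[x]^s$. There $\sigma_l$ is multiplication by $x_l$, and $\theta$ is right multiplication by $M(x)=\sum_lx_lT_l(0)$.

Let $\Lambda_d\subseteq\mathcal E_d$ be the $\mathcal O$-module generated by the elements

$$(6.4)\qquad \theta^{\,d-|\alpha|}\sigma^\alpha c\qquad(|\alpha|\le d).$$

By (6.3), $\varphi(\Lambda_d)\subseteq\lambda^n\mathcal O$. Let $N_d$ consist of those $g\in\mathcal E_d$ with $\lambda^eg\in\Lambda_d$ for some $e$. The $\sigma_l$ and $\theta$ carry $\Lambda_d$ into $\Lambda_{d+1}$. Since $\beta_l\ne0$, they also carry $N_d$ into $N_{d+1}$.

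*We first bound the degrees in which the $N_d$ are generated.* The module $N_d$ is a direct summand of $\mathcal E_d$, of the same rank as $\Lambda_d$. Call this rank $G_0(d)$. Then $\bar N=\bigoplus N_d/\lambda N_d$ is a graded submodule of $\mathbb R[x]^s$ of dimension $G_0(d)$ in degree $d$.

The space $\bigoplus\Lambda_d/\lambda\Lambda_d$ has the same dimensions, and it is generated by $c$ over the polynomial ring $\mathbb R[\sigma_1,\dots,\sigma_k,\theta]$. So $G_0$ is a function of the kind considered in Lemma 6.1.

For $1\le i\le s$, let $J_i\subseteq\mathbb R[x]$ be the ideal of $i$th coordinates of those members of $\bar N$ whose earlier coordinates vanish. Let $G_i$ be the dimension function of $\mathbb R[x]/J_i$. Then (6.2) holds. By the lemma the $J_i$, and hence $\bar N$, are generated in degrees at most $\Delta$. Nakayama's lemma gives

$$(6.5)\qquad N_{d+1}=\sum_l\mathcal O\,\sigma_lN_d\qquad(d\ge\Delta).$$

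*We next show that $\varphi(N_\Delta)$ contains a series of order zero.* Let $m$ be the least order in this set. It is finite, since $\varphi(\theta^\Delta c)=h$. By (6.3) and (6.5), $\varphi(N_d)\subseteq\lambda^m\mathcal O$ for all $d\ge\Delta$. Therefore $\psi(g)=[\lambda^m]\varphi(g)$ defines a nonzero linear functional on the part of $\bar N$ of degree at least $\Delta$. It satisfies

$$\psi(x_lg)=\beta_l^m\psi(g),\qquad \psi(gM(x))=\psi(g).$$

Multiply the Cayley–Hamilton identity for $M(x)$ on the left by $g$, and apply $\psi$. The result is

$$\det\bigl(I-M(\beta_1^m,\dots,\beta_k^m)\bigr)\,\psi(g)=0 .$$

If $m\ge1$, every row of $M(\beta_1^m,\dots,\beta_k^m)$ has absolute sum less than one, and the determinant is not zero. Thus $m=0$.

*Finally we bound $n$.* Choose $g\in N_\Delta$ with $\operatorname{ord}\varphi(g)=0$. Form the matrix whose rows are the elements (6.4) for $d=\Delta$, and let $e$ be the order of a nonzero minor of the largest possible size. By Cramer's rule $\lambda^eg\in\Lambda_\Delta$. Applying $\varphi$ gives $n\le e$.

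The entries of this matrix are sums over paths in an acyclic graph with vertices $(\alpha,i)$. If state $i$ has factor $\beta_l$, an edge leaving $(\alpha,i)$ increases $\alpha_l$ by one and changes $i$ to some $j$. Its weight is $y_{\alpha i}p_{ij}$, where $y_{\alpha i}=e^{-\lambda\beta^\alpha r_i}$. Row $\alpha$ starts from the vertices $(\alpha,i)$, weighted by the entries of $c$.

Treat the $y_{\alpha i}$ as separate variables. A path passes through $(\alpha,i)$ at most once. The coefficient matrix of $y_{\alpha i}$ is the product of a column, summing the paths into this vertex, and a row, summing the paths out of it. There are at most $s\Delta^k=s^{\kappa(k)}$ variables, since only $|\alpha|<\Delta$ occurs. Lemma 3.3 gives $e<2^{s^{\kappa(k)}}$, which proves (a).

For (b), take $f$ as in Lemma 2.2. Add to its chain one state with the return, discount factor and transition probabilities of the pair $(i,a)$. Then $\delta_{ia}$ is the difference between the transforms from the new state and from $i$, and (a) applies. ∎

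A *self-similar measure* on the line is the distribution of $R$ in the equation $R\overset{d}{=}r_I+\beta_IR'$. Here $R'$ has the distribution of $R$, the index $I$ is independent of $R'$ and takes finitely many values, and $0<|\beta_i|<1$. The measure is said to be generated by the maps $x\mapsto r_i+\beta_ix$.

COROLLARY 2. *Let two self-similar measures on the line each be generated by at most $m$ maps, with at most $k$ distinct ratios $\beta_i$ between them. If their moments of all orders less than $2^{(2m)^{\kappa(k)}}$ agree, the measures are equal. The parameters may be arbitrary real numbers, and no separation condition is needed.*

PROOF. Take one state for each map of each system, and let the next state be drawn according to the probabilities of the same system. Apply Theorem 4(a) to the two probability vectors. ∎

**7. Acknowledgments.** Several of the devices used here come from other subjects. Bounding an order of vanishing by the order of a determinant is the method of Shidlovskii's lemma in transcendence theory [15]. The removal of one action with a large reduced cost in Lemma 4.2 follows an idea used by Ye [17] in his analysis of policy iteration. The proof of Theorem 3(b) adapts the arguments of Bürgisser [6] and Koiran [13]; the relevance of multiplicities of roots to such lower bounds appears in Hrubeš [9]. The comparison of Hilbert polynomials in Lemma 6.1 is modelled on Dubé's degree bound for Gröbner bases [7].
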